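# Sharp lower bounds on the causal influence of a minimal d-separating set

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes showed that, in a faithful acyclic causal system without selection bias, every member of a minimal set that makes $X$ and $Y$ independent is a cause of $X$ or $Y$. We determine how strong these causes must be. Hidden confounding is unrestricted, and faithfulness is needed for this one independence only. Each of the $k$ members has a chain of unconfounded links to $X$ or $Y$ in which every link carries information at least $\delta/k$, where $\delta>0$ is an observable conditional mutual information. For linear systems in which the members' partial correlations with $X$ and $Y$ are at least $\lambda>0$ in absolute value, we find the exact effect on $X$ or $Y$ that every member is guaranteed to have when suitable other members are held fixed. In units of residual standard deviations it lies between $t^k$ and $2t^k$, with $t=\lambda/(1+\sqrt{1-\lambda^2})$. Both bounds are optimal, and the second can be combined across experiments on the same linear system.

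## 1 Introduction

Whether a causal relation is worth acting on depends on its strength. Constraint-based discovery reports directed paths, and a directed path may be arbitrarily weak. We ask how much influence is guaranteed by the independence that revealed the path.

The basic rule is Theorem 1 of Claassen and Heskes (2010a). Under faithfulness, if $X$ and $Y$ are independent given $\mathbf Z$ but given no proper subset, then each $Z\in\mathbf Z$ has a directed path to $X$ or $Y$, whatever the hidden context. Graphical forms of the rule appear in Tian et al. (1998) and Spirtes et al. (1999). It underlies later algorithms (Claassen and Heskes, 2010b, 2011; Magliacane et al., 2016) and has been carried over to more general mixed graphs (Meek and Sadeghi, 2026, Proposition 10.1). In these versions the conclusion remains the existence of a path.

Existing quantitative results need more input. They start from a given graph (Evans, 2012; Chaves et al., 2014), an equivalence class (Maathuis et al., 2009; Bellot, 2023), or a partly known causal order (Entner et al., 2013; Silva and Evans, 2016). For a single separating variable, Claassen and Heskes (2010a) remark that its link to $X$ or $Y$ is unconfounded, and the case $k=1$ of our bounds amounts to that remark. In a larger set the members can influence one another, share hidden causes, and cancel each other's effects. We know of no earlier bound for this case.

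Section 4 strengthens the rule without extra assumptions. The path can be chosen to consist of unconfounded links of guaranteed strength, and the resulting graphical condition has a converse. Section 5 gives the exact worst-case effect size in linear systems. Section 6 combines such bounds across experiments.

## 2 Graphical and information-theoretic preliminaries

We use the standard terminology of directed acyclic graphs (DAGs) and d-separation. A *causal order* lists every node after its parents. Variables take values in standard Borel spaces. Three known facts are needed.

- **(F1)** $X$ and $Y$ are d-connected given $\mathbf Z$ iff they are joined by a walk whose colliders are exactly its visits to $\mathbf Z$ (Shachter, 1998; Koster, 2002).
- **(F2)** If a distribution is built from one kernel for each node given its parents, then d-separation implies conditional independence (Lauritzen et al., 1990).
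- **(F3)** In linear Gaussian models and in finite discrete models on a DAG, the converse implication, called *faithfulness*, holds for a dense set of parameters (Spirtes et al., 2000; Meek, 1995; see also Boeken et al., 2024).

We write $D$ for relative entropy and $I$ for conditional mutual information, allowing the value $\infty$. Suppose that $A\perp B\mid\mathbf W$ under a distribution $Q$. Then for every $P$, the chain rule gives

$$D(P\|Q)\ \ge\ E_P\,D(P_{B|A,\mathbf W}\|Q_{B|\mathbf W})\ =\ I_P(A;B\mid\mathbf W)+E_P\,D(P_{B|\mathbf W}\|Q_{B|\mathbf W})\ \ge\ I_P(A;B\mid\mathbf W).\tag{1}$$

## 3 Modeling the experiment

### 3.1 System and context

We adopt the framework of Claassen and Heskes (2010a). A *causal system* is a finite DAG $G_C$, possibly with hidden nodes. A *context* adds mutually independent root nodes, here called *sources*, with arrows into $G_C$. The result is an *experiment* with graph $G_T$. There is no selection bias.

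Each system node is a measurable function of its parents in $G_T$, and has a source of its own with no other child. This loses no generality, since that source can supply the randomness of the node's kernel. Faithfulness refers to independencies among system nodes.

Fix distinct system nodes $X,Y$ and a set $\mathbf Z$ of $k\ge1$ others, and put $\mathbf O=\mathbf Z\cup\{X,Y\}$. The independence $X\perp Y\mid\mathbf Z$ is *strict*, written $[X\perp Y\mid\mathbf Z]$, if it fails for all proper subsets of $\mathbf Z$. In place of faithfulness we assume only:

**(S)** $\mathbf Z$ d-separates $X$ and $Y$ in $G_T$.

In a faithful experiment, (S) follows from $X\perp Y\mid\mathbf Z$.

### 3.2 Reduced graph and link strength

Say that $V$ *feeds* $T\in\mathbf O$ if $V\ne T$ and $G_T$ has a directed path from $V$ to $T$ with no interior node in $\mathbf O$. A source is *shared* if it feeds at least two nodes of $\mathbf O$.

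**Definition 1.** The *reduced graph* $R$ has as nodes $\mathbf O$ and the shared sources, with $V\to T$ whenever $V$ feeds $T$. The *strength* of this arrow is

$$s(V\to T)=I\big(V;T\mid \mathrm{Pa}_R(T)\setminus V\big).$$

An arrow between nodes of $\mathbf O$ is *unconfounded* if no source feeds both its ends.

An arrow within $\mathbf O$ stands for a directed path in $G_C$. If it is unconfounded, then no system node outside $\mathbf O$ feeds both ends either, because that node's own source would do so.

After substituting the equations of the nodes outside $\mathbf O$, each $T\in\mathbf O$ is a function of $\mathrm{Pa}_R(T)$ and of sources that feed only $T$. Hence the joint distribution $P$ of the nodes of $R$ factorizes according to $R$.

The quantity $s$ is a conservative measure. Postulate P3 of Janzing et al. (2013) requires a measure of causal strength to be at least $s$, so our lower bounds apply to any measure on $R$ that satisfies it.

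### 3.3 Linear experiments

An experiment is *linear* if all its functions are linear, its sources have finite variance, and the covariance matrix $\Sigma$ of $\mathbf O$ is nonsingular. The *controlled effect* $e(V\to T\mid\mathbf H)$ is the change in $T$ when $V$ is raised by one unit while the variables in $\mathbf H$ are held fixed by intervention. It is the sum, over directed paths from $V$ to $T$ that avoid $\mathbf H$, of the products of their coefficients. For $\mathbf H=\emptyset$ it is the total effect.

Let $K=\Sigma^{-1}$. Then $\sigma_V=K_{VV}^{-1/2}$ is the residual standard deviation in the linear regression of $V$ on the rest of $\mathbf O$. In *residual units* each $V$ is divided by $\sigma_V$. In these units $K_{VV}=1$, and $-K_{VT}$ is the partial correlation of $V$ and $T$ given the rest of $\mathbf O$.

## 4 Strict independence and causal strength

A d-separation divides an experiment into two sides that communicate only through $\mathbf Z$. This view is related to moral-graph separation (Lauritzen et al., 1990), to the factorization of Tian and Pearl (2002), and to the rectangle property of two-party protocols (Kushilevitz and Nisan, 1997).

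**Definition 2.** A *split* of a DAG containing the nodes $\mathbf O$ is a red/blue coloring of its nodes, with $X$ red and $Y$ blue, in which every arrow between different colors starts in $\mathbf Z$. Such arrows are called *crossing*. An *alternating chain* is a directed path of crossing arrows that ends at $X$ or $Y$.

Arrows out of sources never cross, so every crossing arrow of $R$ is unconfounded.

**Lemma 1.** (a) If a DAG has a split, then $\mathbf Z$ d-separates $X$ and $Y$ in it. (b) Under (S), the reduced graph $R$ has a split.

*Proof.* (a) A path from $X$ to $Y$ contains a crossing arrow. Its tail is a noncollider in $\mathbf Z$.

(b) Delete from $R$ all arrows out of $\mathbf Z$, and suppose that a path still joins $X$ and $Y$. Each interior node is either a member of $\mathbf Z$, and then a collider, or a source, and then a noncollider. Replace every arrow by a directed path of $G_T$ with no interior node in $\mathbf O$. This gives a walk as in (F1), contradicting (S). So we may color the remaining connected component of $X$ red and all other nodes blue. ∎

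**Example 1.** Let $G_C$ consist of $X\to Z\to Z'\to Y$ and $X\to Z'$. Both $Z$ and $Z'$ cause $Y$, so the rule of Claassen and Heskes does not exclude $[X\perp Y\mid Z,Z']$. In any split, however, both are red, and no crossing arrow leaves $Z$. The next theorem therefore excludes this strict independence in every faithful experiment on $G_C$.

The observable quantity that controls link strength is

$$\delta=\min_{Z\in\mathbf Z}\ \min\big\{I(Z;X\mid\mathbf Z\setminus Z),\ I(Z;Y\mid\mathbf Z\setminus Z)\big\}.$$

**Theorem 1.** Suppose that an experiment satisfies (S) and $[X\perp Y\mid\mathbf Z]$. Then

$$\delta\ \ge\ \min_{Z\in\mathbf Z}I(X;Y\mid\mathbf Z\setminus Z)\ >\ 0,$$

and for every split of $R$ and every $Z\in\mathbf Z$:

1. There is an alternating chain from $Z$ to $X$ or $Y$ whose arrows are all unconfounded and have strength at least $\delta/k$.
2. Any set of arrows that meets every alternating chain from $Z$ has total strength at least $\delta$.

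*Proof.* Put $\mathbf W=\mathbf Z\setminus Z$. Since $I(X;Y\mid\mathbf Z)=0$, the chain rule gives

$$I(Z;Y\mid\mathbf W)=I(X,Z;Y\mid\mathbf W)\ge I(X;Y\mid\mathbf W),$$

and the last term is positive by strictness. The same holds with $X$ and $Y$ exchanged, which proves the bound on $\delta$.

We next show that for every $Z\in\mathbf Z$,

$$\sum_{T:\ Z\to T\text{ crossing}}s(Z\to T)\ \ge\ \delta.\tag{2}$$

By symmetry, let $Z$ be red. Following Janzing et al. (2013), we compare $P$ with a distribution in which some arrows are ignored. For each blue child $T$ of $Z$, replace the kernel $P(T\mid\mathrm{Pa}_R(T))$ by $P(T\mid\mathrm{Pa}_R(T)\setminus Z)$. Keep all other kernels, and call the result $Q$. By the chain rule along a causal order, $D(P\|Q)$ equals the left side of (2).

The distribution $Q$ factorizes according to $R$ minus the crossing arrows out of $Z$. In that graph, a path from red $Z$ to blue $Y$ must use a crossing arrow with its tail in $\mathbf W$. This tail is a noncollider, so $\mathbf W$ blocks the path. By (F2), $Z\perp Y\mid\mathbf W$ under $Q$. Now (1) gives $D(P\|Q)\ge I_P(Z;Y\mid\mathbf W)\ge\delta$, which is (2).

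For part 1, note that a crossing arrow out of $Z$ ends at another member of $\mathbf Z$, or at whichever of $X,Y$ has the opposite color. So there are at most $k$ of them, and by (2) one has strength at least $\delta/k$. Follow it, and repeat as long as the current node is in $\mathbf Z$. By acyclicity we reach $X$ or $Y$.

For part 2, let $C$ be the given set of arrows. Consider the nodes reachable from $Z$, including $Z$, by crossing arrows outside $C$. Neither $X$ nor $Y$ is among them, so they all lie in $\mathbf Z$. The last of them in a causal order has all its outgoing crossing arrows in $C$. Apply (2) to that node. ∎

By max-flow min-cut duality, part 2 says that each member can send a flow of value $\delta$ to $\{X,Y\}$ along unconfounded links, with the strengths as capacities.

We now show that these conclusions are optimal. First, alternation captures everything that minimal separation implies about a system on the nodes $\mathbf O$.

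**Proposition 1.** Let $G_C$ be a DAG on $\mathbf O$. There is a context in which $\mathbf Z$ is a minimal d-separator of $X$ and $Y$ iff $G_C$ has a split in which a crossing arrow leaves every member of $\mathbf Z$.

*Proof.* Given such a context, choose a faithful distribution by (F3) and apply Theorem 1. The restriction of $R$ to $\mathbf O$ is $G_C$.

Conversely, take such a split. Besides the nodes' own sources, add a red source $U$ pointing to all red nodes and a blue source $U'$ pointing to all blue nodes. By Lemma 1(a), $\mathbf Z$ separates $X$ and $Y$.

Let $\mathbf W\subsetneq\mathbf Z$, and let $Z$ be the last node of $\mathbf Z\setminus\mathbf W$ in a causal order. Say that $Z$ is red. It has a blue child $T$, which is either $Y$ or a member of $\mathbf W$. Accordingly,

$$X\leftarrow U\to Z\to Y\qquad\text{or}\qquad X\leftarrow U\to Z\to T\leftarrow U'\to Y$$

is open given $\mathbf W$. ∎

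Second, the bound in part 2 is attained for every observed distribution.

**Proposition 2.** Every distribution on $\mathbf O$ with $[X\perp Y\mid\mathbf Z]$ arises from an experiment satisfying (S) in which some member of $\mathbf Z$ has just one outgoing arrow, of strength $\delta$.

*Proof.* Say that $\delta=I(Z;Y\mid\mathbf W)$ with $\mathbf W=\mathbf Z\setminus Z$. Generate $\mathbf W$ by a complete DAG, then $X$ from $\mathbf W$, then $Z$ from $\mathbf W$ and $X$, and finally $Y$ from $\mathbf Z$. Use the given conditional distributions and no shared sources. This reproduces the distribution and satisfies (S). The only arrow out of $Z$ is $Z\to Y$, and its strength is $\delta$. ∎

Third, the factor $1/k$ in part 1 cannot be improved.

**Example 2.** Take independent uniform sources: a $k$-bit string $\alpha$, bits $\beta_2,\dots,\beta_k$, and $k$-bit strings $\gamma_2,\dots,\gamma_k$. Let $\mathbf Z=\{Z,T_2,\dots,T_k\}$, write $Z^{(i)}$ for bit $i$ of $Z$, and set

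$$Z=\alpha,\qquad T_i=(Z^{(i)}\oplus\beta_i,\ \gamma_i),\qquad X=(\alpha,\gamma_2,\dots,\gamma_k),\qquad Y=(Z^{(1)},\beta_2,\dots,\beta_k,\gamma_2,\dots,\gamma_k).$$

Here $X$ and $Y$ copy $\gamma_i$ from $T_i$, but read $\alpha$ and $\beta_i$ directly from the sources. Coloring $X$, $Z$ and $\alpha$ red and the rest blue is a split, so (S) holds.

The independence is strict. If some $T_i$ is left out of the conditioning set, $X$ and $Y$ share $\gamma_i$. If only $Z$ is left out, each of them determines $\alpha$, which is independent of $(T_2,\dots,T_k)$. The same observations give $\delta=k$ bits. Yet each of the $k$ arrows out of $Z$ has strength exactly one bit. By (F3) and continuity, assuming faithfulness would not improve the factor.

## 5 Bounding causal effects

A chain of strong links need not transmit an effect from end to end. In Example 2 with $k\ge2$, remove $Z^{(1)}$ from $Y$. The independence stays strict, but setting $Z$ now changes neither $X$ nor $Y$, whichever variables are held fixed.

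Linear systems behave better. For $0<\lambda<1/\sqrt2$, put $r=\sqrt{1-\lambda^2}/\lambda>1$ and define

$$N_0=N_1=1,\qquad N_{j+1}=2rN_j+N_{j-1},\qquad F_j(\lambda)=\lambda/N_j.\tag{3}$$

With $t=\lambda/(1+\sqrt{1-\lambda^2})$, the recurrence has characteristic roots $1/t$ and $-t$. Solving it gives, for $j\geq 1$,

$$F_j(\lambda)=\frac{2t^j}{1+t+(-1)^j(1-t)\,t^{2j-1}}.$$

The denominator lies between 1 and 2, so $(\lambda/2)^j\le t^j\le F_j(\lambda)\le2t^j$.

**Theorem 2.** Consider a linear experiment satisfying (S), in residual units. Suppose that $|K_{XZ}|\ge\lambda$ and $|K_{YZ}|\ge\lambda$ for all $Z\in\mathbf Z$, where $\lambda>0$. Number the members $Z_1,\dots,Z_k$ in reverse causal order, so that $Z_1$ comes last. Then $\lambda<1/\sqrt2$, and for every $j$ there are $T\in\{X,Y\}$ and $\mathbf H\subseteq\{Z_1,\dots,Z_{j-1}\}$ with

$$|e(Z_j\to T\mid\mathbf H)|\ \ge\ F_j(\lambda).$$

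In particular, every member has a controlled effect of absolute value at least $F_k(\lambda)$ on $X$ or $Y$.

For Gaussian variables, strictness guarantees that some $\lambda>0$ exists. Indeed, marginalizing $Z$ changes the $XY$ entry of the inverse covariance from $0$ to $-K_{XZ}K_{YZ}$, which must be nonzero.

*Proof.* **Step 1: one linear constraint for each member.** Fix a split of $R$ by Lemma 1. The substituted equations read $\mathbf O=B\mathbf O+\varepsilon$, where $B_{TV}\neq0$ only if $V\to T$ in $R$. No source feeds both colors, so $\Omega=\mathrm{Cov}(\varepsilon)$ and its inverse are block diagonal by color. Column $X$ of $I-B$ is supported on red nodes, and column $Y$ on blue nodes.

Let $\tau=(I-B)^{-1}$ be the matrix of total effects. Then

$$K=(I-B)^{\top}\Omega^{-1}(I-B),\qquad K\tau=(I-B)^{\top}\Omega^{-1}.$$

It follows that $K_{XY}=0$, that $(K\tau)_{XZ}=0$ for blue $Z$, and that $(K\tau)_{YZ}=0$ for red $Z$.

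Attach to each $V\in\mathbf O$ two vectors in the plane:

$$v_V=(K_{XV},K_{YV}),\qquad u_V=\sum_{T\in\mathbf O}v_T\,\tau_{TV}.$$

Call the first coordinate red and the second blue. We have $v_X=(1,0)$ and $v_Y=(0,1)$, and

$$\text{for each }Z\in\mathbf Z,\text{ the coordinate of }u_Z\text{ of the color opposite to }Z\text{ is zero.}\tag{4}$$

Write $v_i=(a_i,b_i)$ and $u_i$ for the vectors of $Z_i$. The principal minor of $K$ on $X,Y,Z_i$ is $1-a_i^2-b_i^2>0$. Since $|a_i|,|b_i|\ge\lambda$, we get $\lambda<1/\sqrt2$, and both $|a_i/b_i|$ and $|b_i/a_i|$ are at most $r$.

**Step 2: a recursion over the later members.** Fix $j$, and let $M$ be the largest absolute value among the controlled effects in the statement. For $\mathbf H\subseteq\{Z_1,\dots,Z_{j-1}\}$, let $d^{\mathbf H}$ be the vector of changes in $\mathbf O$ when $Z_j$ is raised by one unit with $\mathbf H$ held fixed. For $0\le i<j$ and $\mathbf H\subseteq\{Z_{i+1},\dots,Z_{j-1}\}$, define

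$$h_i(\mathbf H)=\big(d^{\mathbf H}_X,\ d^{\mathbf H}_Y\big)+\sum_{l=1}^{i}v_l\,d^{\mathbf H}_{Z_l}.$$

Let $x_i$ and $y_i$ be the maxima over $\mathbf H$ of the absolute red and blue coordinates of $h_i(\mathbf H)$. Thus $x_0,y_0\le M$.

Now let $i\ge1$ and put $c=d^{\mathbf H}_{Z_i}$. The difference $d^{\mathbf H}-d^{\mathbf H\cup Z_i}$ collects the directed paths through $Z_i$. After $Z_i$ such a path cannot meet $\mathbf H$, whose members precede $Z_i$. So the difference is $c$ times column $Z_i$ of $\tau$. This column is supported on $X,Y,Z_1,\dots,Z_i$, and $d^{\mathbf H\cup Z_i}_{Z_i}=0$. We therefore have two expressions for the same vector:

$$h_i(\mathbf H)=h_{i-1}(\mathbf H\cup Z_i)+c\,u_i=h_{i-1}(\mathbf H)+c\,v_i.\tag{5}$$

Suppose that $Z_i$ is red. By (4), the blue coordinate of $u_i$ is zero, so the first expression gives $y_i\le y_{i-1}$. Comparing the blue coordinates of the two expressions gives $|cb_i|\le2y_{i-1}$, and hence $|ca_i|\le2ry_{i-1}$. The second expression then bounds the red coordinate. Altogether,

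$$y_i\le y_{i-1},\qquad x_i\le x_{i-1}+2r\,y_{i-1}.\tag{6}$$

If $Z_i$ is blue, the same holds with $x$ and $y$ exchanged.

**Step 3: solving the recursion.** We claim that

$$\min(x_i,y_i)\le N_iM,\qquad\max(x_i,y_i)\le N_{i+1}M.$$

This holds for $i=0$. Assume it for $i-1$. By (6), one of $x_i,y_i$ is at most $\max(x_{i-1},y_{i-1})\le N_iM\le N_{i+1}M$. Since $2r\ge1$, the other is at most

$$\min(x_{i-1},y_{i-1})+2r\max(x_{i-1},y_{i-1})\le(N_{i-1}+2rN_i)M=N_{i+1}M.$$

This proves the claim.

Finally, $h_{j-1}(\emptyset)=u_j-v_j$. By (4), one coordinate of this vector has absolute value at least $\lambda$. Hence $\lambda\le N_jM$. ∎

For $\lambda=1/2$, the first three guaranteed effects are about $0.5$, $0.11$ and $0.03$. This decay is unavoidable, and so is the need to hold other members fixed.

**Theorem 3.** Let $k\ge1$, $0<\lambda<1/\sqrt2$ and $\theta>0$. For each of the following properties there is a faithful linear Gaussian experiment that has the property, has $[X\perp Y\mid\mathbf Z]$, and satisfies the hypotheses of Theorem 2.

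(a) For every $j$, all controlled effects of $Z_j$ on $X$ and $Y$ have absolute value at most $F_j(\lambda)+\theta$.

(b) For every $j$, a controlled effect of $Z_j$ on $X$ or $Y$ has absolute value at most $\theta$ unless all of $Z_1,\dots,Z_{j-1}$ are held fixed.

*Proof.* **The system.** Color $Z_i$ red for odd $i$ and blue for even $i$. For nonzero numbers $p_i,q_i$ to be chosen, abbreviate $L_i=\sum_{l>i}q_lZ_l$ and set

$$Z_i=p_iL_i+\varepsilon_{Z_i},\qquad X=L_0+\varepsilon_X,\qquad Y=L_0+\varepsilon_Y.$$

This defines $B$ and $\tau$. Raising $Z_j$ by one unit changes $L_{j-1}$ by $q_j$. A change in $L_i$ passes to $L_{i-1}$ unaltered if $Z_i$ is held fixed, and is multiplied by $1+p_iq_i$ otherwise.

We will choose unit vectors $v_i$ so that (4) holds, with $v_X=(1,0)$, $v_Y=(0,1)$ and $u_V=\sum_Tv_T\tau_{TV}$. The preceding description of the effects gives

$$u_i=v_i+q_iw_{i-1},\qquad\text{where}\quad w_0=(1,1),\quad w_i=p_iv_i+(1+p_iq_i)\,w_{i-1}.$$

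Proceed for $i=1,\dots,k$, calling a coordinate *own* or *opposite* according to the color of $Z_i$. Let $\omega\neq0$ be the opposite coordinate of $w_{i-1}$. Give $v_i$ the opposite coordinate $\lambda$ and the own coordinate $\pm\sqrt{1-\lambda^2}$. Put $q_i=-\lambda/\omega$, so that (4) holds for $Z_i$.

For (a), take $p_i=-2/q_i=2\omega/\lambda$. Then $w_i=p_iv_i-w_{i-1}$ again has opposite coordinate $\omega$. Its own coordinate is $\pm2r\omega$ minus that of $w_{i-1}$, and we choose the sign so that the absolute values add.

Suppose that the opposite and own coordinates of $w_{i-1}$ have absolute values $N_i$ and $N_{i-1}$, as they do for $i=1$. Then those of $w_i$ have absolute values $N_i$ and $N_{i+1}$. The colors alternate, so the supposition holds again at the next step. Thus $|q_j|=\lambda/N_j$ for all $j$. Since $1+p_iq_i=-1$, every controlled effect of $Z_j$ on $X$ or $Y$ equals $\pm F_j(\lambda)$.

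For (b), take $p_i=-1/q_i$ and either sign. Both coordinates of $w_i=p_iv_i$ are nonzero, so the construction can continue. Since $1+p_iq_i=0$, the effects of $Z_j$ on $X$ and $Y$ vanish unless all later members are held fixed.

**The context.** Let $\mathsf V$ be the $2\times(k+2)$ matrix with columns $v_V$, so that $\mathsf U=\mathsf V\tau$ has columns $u_V$. We have $u_X=v_X$ and $u_Y=v_Y$. Together with (4), this shows that columns of $\mathsf U$ of different colors are orthogonal. For $\eta>0$, the matrix

$$\Omega=(\mathsf U^\top\mathsf U+\eta I)^{-1}$$

is therefore positive definite and block diagonal by color.

Write $\Omega=\kappa I+\Gamma\Gamma^\top$ with $\kappa>0$ small and $\Gamma$ block diagonal. This realizes $\varepsilon$ by independent Gaussian sources: an own source for each node, red sources with arrows to all red nodes, and blue sources with arrows to all blue nodes. Some coefficients may be zero for the moment. The inverse covariance of $\mathbf O$ is

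$$K=\mathsf V^\top\mathsf V+\eta\,(I-B)^\top(I-B).$$

As $\eta\to0$, the diagonal of $K$ tends to 1 and its rows $X,Y$ tend to $\mathsf V$. So the effects in residual units tend to those computed above. The smallest of the $2k$ absolute partial correlations tends to $\lambda$.

The graph has a split, so (S) holds. Crossing arrows $Z_i\to Z_{i-1}$ and $Z_1\to Y$ leave all members, so the paths in the proof of Proposition 1 show that $\mathbf Z$ is a minimal separator.

Now run the construction with a slightly larger $\lambda$ and a sufficiently small $\eta$. By continuity of $F_j$, all required inequalities hold strictly. By (F3), a small change of parameters preserves them and makes the experiment faithful, so that the independence is strict. ∎

Together, Theorems 2 and 3(b) settle how much control is needed. If at most $m<k$ variables may be held fixed, then the effects of $m+1$ members are bounded away from zero in terms of $\lambda$ and $m$, and this number cannot be increased.

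## 6 Effect sizes from multiple models

Now consider several experiments on one system. For the linear statements we assume that the coefficients within $G_C$ are the same in all of them. The sources and the coefficients on their arrows may change freely. Controlled effects in the original units then do not depend on the context. Write

$$\mathcal E(V,T)=\max_{\mathbf H}|e(V\to T\mid\mathbf H)|$$

in those units, where $\mathbf H$ ranges over sets of other variables, each measured in at least one experiment.

Claassen and Heskes (2010a, Corollary 1) obtain a definite causal relation by excluding one of the two candidate effects. The exclusion may come from another experiment or from background knowledge. This step also has a sharp quantitative form.

**Corollary 1.** Suppose that $Z\in\mathbf Z$ has no directed path to $X$ in $G_C$. Under the hypotheses of Theorem 1, all alternating chains from $Z$ end at $Y$. Under the hypotheses of Theorem 2,

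$$\mathcal E(Z,Y)\ \ge\ \frac{2t^k}{1-(-t^2)^k}\cdot\frac{\sigma_Y}{\sigma_Z},$$

and the constant is best possible.

*Proof.* The first claim is immediate. For the second, let $Z=Z_j$. In the proof of Theorem 2 we now have $x_0=0$, so Step 3 applies with the initial values $N_0=0$ and $N_1=1$. The recurrence then gives $\lambda/N_j=2t^j/(1-(-t^2)^j)$, which decreases in $j$. Converting from residual units contributes the factor $\sigma_Y/\sigma_Z$.

For optimality, use the construction of Theorem 3(a) with $X=\varepsilon_X$. Then $w_0=(0,1)$, which matches the new initial values, and no member causes $X$. ∎

Bounds obtained in different experiments can be chained.

**Lemma 2.** In a linear system, $\mathcal E(A,C)\ge\frac12\,\mathcal E(A,V)\,\mathcal E(V,C)$ for distinct measured variables $A,V,C$.

*Proof.* Assume that the right side is positive, and let $\mathbf H_1$ and $\mathbf H_2$ attain its two maxima. We may restrict $\mathbf H_1$ to interior nodes of directed paths from $A$ to $V$, and $\mathbf H_2$ to interior nodes of directed paths from $V$ to $C$. Put $\mathbf H=\mathbf H_1\cup\mathbf H_2$. By acyclicity, summing over the paths through $V$ gives

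$$e(A\to C\mid\mathbf H)-e(A\to C\mid\mathbf H\cup V)=e(A\to V\mid\mathbf H_1)\,e(V\to C\mid\mathbf H_2).$$

One of the two terms on the left has at least half the absolute value of the right side. ∎

**Example 3.** Suppose that one faithful linear Gaussian experiment shows $[A\perp B\mid Z]$, and a second shows $[Z\perp Y\mid A,B]$. These statements imply that $Z$ causes $Y$ (Claassen and Heskes, 2011, Example 2). We can now bound the effect.

By Theorem 2, the first experiment gives $\mathcal E(Z,V)\ge\lambda\sigma_V/\sigma_Z$ for some $V\in\{A,B\}$. This $V$ cannot cause $Z$, so Corollary 1 applies to it in the second experiment, with $k=2$. Marking the quantities of the second experiment by primes, Lemma 2 yields

$$\mathcal E(Z,Y)\ \ge\ \frac{\lambda\,\lambda'^2}{4\sqrt{1-\lambda'^2}}\ \min_{V\in\{A,B\}}\frac{\sigma_V\,\sigma'_Y}{\sigma_Z\,\sigma'_V}.$$

The right side depends only on the two observed covariance matrices.

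## 7 Discussion

A strict independence that reflects a d-separation forces each separating variable to influence $X$ or $Y$ along an alternating chain of unconfounded links. The distribution of the $k+2$ variables involved bounds the strength of these links. In linear systems with nonzero partial correlations it also bounds the size of a controlled effect. Neither bound requires the rest of the graph, or any limit on the number or strength of hidden causes.

The results concern population quantities and rest on (S). They do not by themselves say which of $X$ and $Y$ is affected, or which variables must be held fixed. Extensions to approximate separation, selection bias and feedback remain open.
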